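# ShrinkFED: Robust Federated Learning under General Label Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study peer-to-peer linear regression in which each client observes only some coordinates and any number of clients hold poisoned labels. The robustness theorem of SureFED states a mean square error of $O(1/t)$ when the attacker adds one constant to the labels and a Joint Learning assumption holds. We extend this rate to every attack that relabels a sample without seeing that sample's features. The attacker may be nonlinear, adaptive and coordinated across clients, and may know all past and future clean labels.

The key step is a local estimator under which any such attack only multiplies the parameter by a number in $[-1,1]$. The resulting algorithm, ShrinkFED, recovers the magnitude of every coordinate. It also recovers every sign outside an explicit set, and we prove that no algorithm can recover a sign inside that set. For order-preserving attacks, including the constant bias, it recovers the whole parameter without Joint Learning. These bounds are uniform over attacks. Against stationary attacks, a refinement comes arbitrarily close to the asymptotic error of an oracle that knows which clients are benign.

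## 1. Introduction

A client in a federated system often depends on its peers for the parts of a model that its own data do not determine. Label poisoning is especially harmful there, because the client has nothing to compare a received value with. Existing guarantees fall into three groups: (1) those that limit the number of compromised clients, (2) those that limit the fraction of corrupted samples, and (3) those that compare updates with trusted local data.

In the first group, Su and Shahrampour [2] treat a bounded number of Byzantine agents. Chen, Kar and Moura [3] allow arbitrary measurement attacks, under a condition that amounts to a benign majority for identical scalar sensors. For decentralized label poisoning, Peng et al. [4] prove bounds that contain a non-vanishing error term. Zhang et al. [5] obtain exact convergence with a benign majority whose data are identically distributed.

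In the second group, consistent regression is possible under oblivious additive corruption [6] and under adaptive contamination of responses [7]. Both need a fraction of the labels to be clean.

The third group includes FLTrust [8] and the work closest to ours, SureFED, by Heydaribeni et al. [1]. Its main theorem allows partial observations and a compromised majority, but covers only the attack $y\mapsto y+b$. It also assumes *Joint Learning*: each benign client shares a coordinate with each compromised client it communicates with.

Label flipping in general replaces a label by some function of that label, and this is the problem we solve. We keep the setting of [1]: partial observations, time-varying directed graphs, and any number of compromised clients that run the protocol on poisoned data. Our contributions are the following.

- **From one attack to a general class.** Every adaptive relabeling that is blind to the current features is reduced to a scalar shrinkage, with squared error $O(1/t)$ (Theorem 5.2). The feature distributions are unknown, and no label at a compromised client needs to be clean.
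- **An exact replacement for Joint Learning.** We determine which coordinates a benign client can learn. ShrinkFED learns all of them at rate $1/t$, uniformly over attacks, and learns the others up to sign (Theorems 5.6 and 5.7). Order-preserving attacks need no overlap condition.
- **The oracle constant.** Under stationary attacks, the leading constant can be brought arbitrarily close to the Cramér–Rao value for the pooled benign data (Theorem 5.9).

Several ingredients are classical. Least squares finds the direction of a single-index model when the features are elliptically symmetric [9], [10], and Cook and Nachtsheim [11] reweight features to create this symmetry. Our weights come from polynomial series regression; see Newey [12] for root-$n$ functionals of such fits. That relabeling cannot add information is Blackwell's principle [13], which is also used in peer prediction [14]. Signs are recovered through an interaction graph in crowdsourcing [15].

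What we add is simultaneous control of direction and scale at the parametric rate against an adaptive attacker, and the characterization that follows from it. The attackers in [2]–[5] and [7] may use the current features. Remark 5.8 shows that this cannot be allowed in our setting.

## 2. Background

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm for matrices) and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. We set $\operatorname{sgn}0=1$.

### 2.1 A Martingale Inequality

Let $q\ge2$ and let $d_1,\dots,d_t$ be martingale differences in a Euclidean space. The Burkholder–Rosenthal inequality [16, Theorem 4.1] states that

$$\Big\|\sum_s d_s\Big\|_q\le C_q\Big\|\Big(\sum_s\mathbb E[|d_s|^2\mid\text{past}]\Big)^{1/2}\Big\|_q+C_q\big\|\max_s|d_s|\big\|_q,\tag{1}$$

where $C_q$ depends only on $q$.

### 2.2 Polynomials on a Ball

Let $B\subset\mathbb R^d$ be a closed ball of radius $r$, with uniform probability measure $\mu$. Kellogg's inequality [17] states that $\max_B|\nabla p|\le (D^2/r)\max_B|p|$ for every polynomial $p$ of total degree at most $D$.

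Let $D\ge1$, and contract $B$ by the factor $1/(4D^2)$ towards a maximizer of $|p|$. On the contracted ball, $|p|$ is at least half its maximum. Hence

$$\max_B|p|\le\Lambda\,\|p\|_{L^2(\mu)},\qquad \Lambda=2(2D)^d.\tag{2}$$

## 3. Problem Statement

### 3.1 System Model

There are $N$ clients, which communicate over a deterministic sequence of directed graphs. The unknown parameter is $\theta^*\in\mathbb R^K$. Client $j$ observes the coordinates in $\mathcal K^j\subseteq\mathcal K=\{1,\dots,K\}$, and $\theta^j$ denotes the restriction of $\theta^*$ to $\mathcal K^j$. Its clean sample in round $t$ is

$$x^j_t\sim P^j\ \text{ on }\mathbb R^{\mathcal K^j},\qquad y^j_t=\langle\theta^j,x^j_t\rangle+\eta^j_t,\qquad\eta^j_t\sim N(0,\sigma_j^2).$$

All features and noise variables are independent. As in [1], client $j$ knows $\sigma_j>0$ and does not know $P^j$.

### 3.2 Threat Model

An unknown set $\mathcal N^c$ of clients is compromised. Client $j$ sees $(x^j_t,\tilde y^j_t)$, with $\tilde y^j_t=y^j_t$ if $j$ is benign. All clients follow the protocol.

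Let $U$ be the attacker's random seed, independent of the samples. We use two filtrations:

- $\mathcal F_t$ is generated by $U$ and all clean samples of rounds up to $t$.
- $\mathcal G_t$ is generated by $\mathcal F_t$ and the clean labels of all clients in **all** rounds.

**Definition 3.1 (Label-Flipping Attacks).** A *general label-flipping attack* is any choice of $\mathcal G_{t-1}$-measurable real labels $\tilde y^j_t$ for $j\in\mathcal N^c$. Two subclasses will be used.

- The attack is *order-preserving* if $\tilde y^j_t=\pi^j_t(y^j_t)$ for nondecreasing functions $\pi^j_t$ determined by $\mathcal F_{t-1}$.
- The attack is *stationary* if $\tilde y^j_t$ is drawn from a fixed Markov kernel $Q^j(\cdot\mid y^j_t)$, independently over $j$ and $t$.

An attack may depend on $\theta^*$, the feature distributions, the graphs and the algorithm. The bias attack of [1] belongs to both subclasses. Adaptive client-specific biases, clipping, added noise and erasure are order-preserving. Negation, exchanging ranges of labels, and permuting labels across rounds are general attacks.

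## 4. ShrinkFED: A Robust Federated Learning Framework

ShrinkFED has two components.

**(1) A report that an attack can only shrink.** Fix a client, omit its index, and let $d=|\mathcal K^j|$. Fix a list $B_1,B_2,\dots$ in which every closed ball of $\mathbb R^d$ with rational center and positive rational radius occurs infinitely often. In round $t$, let $D=1+\lfloor\log t\rfloor$.

Consider a ball $B$ with center $o$ and uniform measure $\mu$. Let $L(x)$ be the column vector formed by a $\mu$-orthonormal basis of the polynomials of degree at most $D$, multiplied by $\mathbf 1_B(x)$. Let $\tau_s$ be the value at $o$ of the least squares affine fit to $(x_u,\tilde y_u)_{u<s}$, taking the minimum-norm fit if there are several. Define

$$z_s=\operatorname{sgn}(\tilde y_s-\tau_s),\qquad \hat G=\frac1t\sum_{s\le t}L(x_s)L(x_s)^\top,\qquad h=\frac1t\sum_{s\le t}z_sL(x_s),$$

$$H=\int L(x)(x-o)^\top d\mu(x),\qquad \hat A=H^\top\hat G^{-1}h.$$

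Thus the client fits a polynomial to the signs $z_s$ and integrates it against $x-o$ under the uniform measure.

To calibrate $\hat A$, let $X\sim\mu$, let $W$ be the first coordinate of $X-o$, and let $\Phi$ be the standard normal distribution function. Put

$$\psi(a)=\mathbb E\big[W(2\Phi(aW/\sigma)-1)\big],\qquad \Psi(v)=\psi(|v|)\frac{v}{|v|},\qquad\Psi(0)=0.$$

Lemma A.1 shows that $\Psi$ is injective.

**Definition 4.1 (Local Report).** Use the ball $B_n$ with the smallest $n\le t$ for which $\hat G\succeq I/n$. The report is $v_t=\Psi^{-1}(\hat A)$ if such a ball exists and $|\hat A|\le\psi(t)$. Otherwise $v_t=0$.

In particular, $|v_t|\le t$.

**(2) Aggregation of magnitudes and signs.** In round $t$, client $i$ uses the newest report $v^j$ that it holds from each client $j$, provided that the report was made in a round $s\ge t/2$. Let $J$ be the set of these clients; it includes $i$. For each coordinate $k$, set

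$$m_k=\max_j|v^j_k|,\qquad \bar v_k=\tfrac12\big(\max_jv^j_k+\min_jv^j_k\big),$$

where $j$ ranges over the members of $J$ that observe $k$. Both values are $0$ if there are none.

**Definition 4.2 (Sign Graph).** The sign graph is the multigraph on $\{0\}\cup\mathcal K$ with the following edges.

| Type | Endpoints | Weight | Sign |
|---|---|---|---|
| own | $0$ and $k\in\mathcal K^i$ | $\lvert v^i_k\rvert$ | $\operatorname{sgn}v^i_k$ |
| midrange | $0$ and $k\in\mathcal K$ | $\lvert\bar v_k\rvert$ | $\operatorname{sgn}\bar v_k$ |
| pair, for $j\in J$ | $k\ne l$ in $\mathcal K^j$ | $\min(\lvert v^j_k\rvert,\lvert v^j_l\rvert)$ | $\operatorname{sgn}(v^j_kv^j_l)$ |

**Algorithm 1: ShrinkFED at client $i$ in round $t$**

1. Compute $v^i_t$ and stamp it with $(i,t)$.
2. Send all stored reports to the out-neighbors. Receive reports, and keep the newest one from each origin.
3. Find a maximum-weight spanning tree of the sign graph.
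4. Output $\bar\theta^i_t$, whose coordinate $k$ is $m_k$ times the product of the signs on the tree path from $0$ to $k$.

The algorithm has no tuning parameter, and a message contains $O(NK)$ numbers.

## 5. Learning and Robustness Analysis

Fix $R\ge1$ with $|\theta^*|\le R$. The algorithm does not use $R$. Constants $C$ may depend on $R$, $N$, $K$, the $P^j$ and $\sigma_j$, the moment order $q$, and the time $t_0$ below. They do not depend on $t$, $\theta^*$, $\mathcal N^c$ or the attack. The theorems are proved in the Appendix.

**Assumption 5.1 (Spread).** Each $P^j$ dominates a positive multiple of Lebesgue measure on some ball of $\mathbb R^{\mathcal K^j}$.

The ball and the multiple are unknown. It suffices that $P^j$ has a density that is continuous and positive at one point. No symmetry or moment condition is imposed, and the nonnegative features of [1] are allowed.

**Theorem 5.2 (Label Flipping Acts as Shrinkage).** *Suppose Assumption 5.1 holds. Under any general label-flipping attack there are random variables $c^j_t\in[-1,1]$ such that, for all $q\ge2$ and $t\ge1$,*

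$$\|v^j_t-c^j_t\theta^j\|_q\le C/\sqrt t.$$

*One can take $c^j_t=1$ if $j$ is benign, and $c^j_t\ge0$ if the attack is order-preserving.*

For the network result, let $S=\{k:\theta^*_k\neq0\}$ and $S^j=S\cap\mathcal K^j$. Let $\theta_{\min}=\min_{k\in S}|\theta^*_k|$, with $\theta_{\min}=1$ if $S$ is empty.

**Assumption 5.3 (Sufficiency).** Each coordinate in $S$ is observed by a benign client.

**Assumption 5.4 (Relaxed Connectivity).** In every round $t\ge t_0$, each benign client holds a report with stamp at least $t/2$ from each benign client.

Assumption 5.4 is a condition on the graph sequence, and paths may pass through compromised clients. It holds whenever the benign clients are strongly connected over windows of bounded length, and it also permits growing windows. Some limit on delay is needed for any $1/t$ bound, since a client can only use samples whose information has reached it.

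The next definition takes the place of Joint Learning.

**Definition 5.5 (Mirror Set).** A set $F\subseteq S\setminus\mathcal K^i$ is a *mirror set* for the benign client $i$ if:

- **(M1)** every benign $j$ has $S^j\subseteq F$ or $S^j\cap F=\emptyset$;
- **(M2)** for every $k\in F$, some compromised $j$ has $k\in S^j\subseteq F$.

The empty set is a mirror set, and so is any union of mirror sets. We denote the largest one by $F^i$.

**Theorem 5.6 (Robustness of ShrinkFED, General Label Flipping).** *Suppose Assumptions 5.1, 5.3 and 5.4 hold. For any number of compromised clients, any general label-flipping attack, every benign $i$ and every $t\ge1$:*

**(a)** *All magnitudes are learned:*
$$\sum_{k\in\mathcal K}\mathbb E\big(|(\bar\theta^i_t)_k|-|\theta^*_k|\big)^2\le C/t.$$

**(b)** *All coordinates outside $F^i$ are learned:*
$$\sum_{k\notin F^i}\mathbb E\big((\bar\theta^i_t)_k-\theta^*_k\big)^2\le C(1+R/\theta_{\min})^2/t.$$

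**(c)** *If the attack is order-preserving, then $\mathbb E|\bar\theta^i_t-\theta^*|^2\le C/t$, whatever $F^i$ and $\theta_{\min}$ are.*

Part (c) gives the conclusion of the Label-Flipping theorem of [1] for a much larger class of attacks, without Joint Learning and with one constant for the whole class.

Part (b) gives that conclusion for all general attacks when $F^i=\emptyset$. This holds, for example, in each of the following cases:

- Every coordinate of $S$ is linked to $S^i$ by a chain of overlapping sets $S^j$ of benign clients.
- Joint Learning holds, the graph is complete, and $\theta^*$ has no zero entry.

The exceptional set $F^i$ cannot be made smaller.

**Theorem 5.7 (Mirror Sets Cannot Be Learned).** *Consider an instance that satisfies Assumptions 5.1 and 5.3, and in which Assumption 5.4 holds for all pairs of clients. Let $i$ be benign. There is a second such instance, with $i$ benign and with $\theta^*$ negated on $F^i$, and there are stationary attacks on the two instances under which all observed data have the same law. Consequently, for each $k\in F^i$ and each $t$, every estimator of coordinate $k$ has mean square error at least $(\theta^*_k)^2$ in one of the two instances.*

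**Remark 5.8 (The Role of the Features).** Take three fully connected clients with $\mathcal K^1=\{1\}$ and $\mathcal K^2=\mathcal K^3=\{1,2\}$. The following two instances produce the same data:

- the parameter is $\theta^*$, and the labels of client 3 are shifted by $bx_2$;
- the parameter is $\theta^*+(0,b)$, and the labels of client 2 are shifted by $-bx_2$.

Both satisfy all three assumptions of [1]. So no algorithm withstands an attacker who sees the current features.

If $x_2\equiv1$, both attacks are constant biases. Hence the theorem of [1] also needs a condition on the features, although it states none. For constant biases alone, Assumption 5.1 can be weakened to the requirement that no $P^j$ is supported on an affine hyperplane. One then reports the slope of the least squares affine fit, as explained at the end of Section A.1.

Finally, we improve the constant by adding a step modeled on the introspection rule of [1]. Client $j$ appends three quantities to its report of round $s$:

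$$\Gamma^j=\sigma_j^{-2}\sum_{u\le s}x^j_u(x^j_u)^\top,\qquad \gamma^j=\sigma_j^{-2}\sum_{u\le s}x^j_u\tilde y^j_u,\qquad T^j=T^j_s(v^j_s).$$

Here $\Gamma^j$ and $\gamma^j$ are padded with zeros to dimension $K$, and

$$T^j_s(v)=\mathbb E_{\omega,\nu}\Big|\frac1s\sum_{u\le s}e^{\mathrm i\langle\omega,x^j_u\rangle}\Big(e^{\mathrm i\nu(\tilde y^j_u-\langle v,x^j_u\rangle)}-e^{-\sigma_j^2\nu^2/2}\Big)\Big|,$$

with $(\omega,\nu)$ standard Gaussian. Client $i$ accepts $j\in J$ if

$$T^j+\big|v^j-(\bar\theta^i_t)_{\mathcal K^j}\big|\le t^{-1/4}.$$

It then computes $(\sum\Gamma^j)^{+}\sum\gamma^j$ over the accepted clients, where $+$ denotes the pseudoinverse. The refined estimate $\check\theta^i_t$ is this vector if it lies within $\kappa/\sqrt t$ of $\bar\theta^i_t$, and is $\bar\theta^i_t$ otherwise.

**Theorem 5.9 (Efficiency under Stationary Attacks).** *Under the assumptions of Theorem 5.6, its bounds also hold for $\check\theta^i_t$, with constants that depend on $\kappa\ge1$. Suppose in addition that:*

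- *all features have finite second moments, and the benign clients together observe all of $\mathcal K$;*
- *the newest benign reports held by $i$ have age $o(t)$;*
- *the attack is stationary, and either it is order-preserving or $F^i=\emptyset$.*

*Let $\mathcal I=\sum_{j\notin\mathcal N^c}\sigma_j^{-2}\,\mathbb E[x^j(x^j)^\top]$. Then, with $C'$ independent of $\kappa$ and of the attack,*

$$\limsup_{t\to\infty}\ t\,\mathbb E|\check\theta^i_t-\theta^*|^2\le\operatorname{tr}\mathcal I^{-1}+C'/\kappa.$$

The value $\operatorname{tr}\mathcal I^{-1}/t$ is the Cramér–Rao bound for an oracle that is given all benign samples. It is the appropriate benchmark, because the attacker can erase all other labels.

## 6. Conclusion

An attacker who relabels samples without seeing their features can weaken or reverse a client's signal. After suitable local processing, it can neither rotate nor amplify that signal. This yields the rate $1/t$ with any number of compromised clients, and identifies mirror sets as the only obstruction.

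The guarantees are for a new algorithm, not for the SureFED update itself. They assume Gaussian noise of known variance and do not cover forged messages. They also treat the dimension as fixed: the local fit has $O((\log t)^d)$ coefficients, and we have not optimized the dependence of the constants on $d$.

## Appendix: Proofs

### A.1 Proof of Theorem 5.2

Fix a client and omit its index. Write $\theta=|\theta|e$ with $e$ a unit vector. Let $\varphi$ be the $N(0,\sigma^2)$ density, and let $f(y)=\int\varphi(y-\langle\theta,x\rangle)\,dP(x)$ be the density of a clean label.

We first fix a ball $B$ with center $o$ and radius $r$, and put

$$\tau=\langle\theta,o\rangle,\qquad \rho(y)=\mathbb E\big[W\varphi(y-\tau-|\theta|W)\big],\qquad \ell=\rho/f,\qquad\alpha=\frac1t\sum_{s\le t}z_s\ell(y_s).$$

**Lemma A.1.**

1. *$\int(x-o)\varphi(y-\langle\theta,x\rangle)\,d\mu(x)=\rho(y)e$.*
2. *The function $u\mapsto\rho(\tau+u)$ is odd, nonnegative for $u\ge0$, and bounded by $r\varphi(0)$. Moreover, $\int|\rho|=\psi(|\theta|)$.*
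3. *$\psi$ is odd and strictly increasing, and $\Psi^{-1}$ is Lipschitz on $\{A:|A|\le\psi(R+1)\}$.*

*Proof.* By spherical symmetry, the conditional mean of $X-o$ given $\langle e,X-o\rangle$ is $\langle e,X-o\rangle e$. Also, $\langle e,X-o\rangle$ has the law of $W$. This gives claim 1.

Since $W$ is symmetric,

$$\rho(\tau+u)=\tfrac12\mathbb E\Big[|W|\big(\varphi(u-|\theta||W|)-\varphi(u+|\theta||W|)\big)\Big].$$

This gives the oddness, the sign and the bound in claim 2. Then $\int|\rho|=\int\operatorname{sgn}(u)\rho(\tau+u)\,du=\psi(|\theta|)$ by Fubini's theorem.

For claim 3, $\psi$ is odd by its definition, and $\psi'(a)=2\mathbb E[W^2\varphi(aW)]>0$. So $\Psi$ maps $\mathbb R^d$ bijectively onto the open ball of radius $\psi(\infty)$. By symmetry again,

$$\Psi(v)=\mathbb E\big[(X-o)\big(2\Phi(\langle v,X-o\rangle/\sigma)-1\big)\big].$$

Its Jacobian $2\mathbb E[(X-o)(X-o)^\top\varphi(\langle v,X-o\rangle)]$ is positive definite. Hence $\Psi^{-1}$ is continuously differentiable, and it is Lipschitz on every smaller closed ball. ∎

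Let $G=\mathbb E\hat G$ and $\Delta=\hat G-G$. By (2) we have $|L(x)|\le\Lambda$, and $\Lambda$ is polylogarithmic in $t$. So (1) gives

$$\|\Delta\|_q\le C\Lambda^2/\sqrt t.\tag{3}$$

In the next two lemmas, assume that $G\succeq\lambda I$ for some $\lambda>0$. Their constants may also depend on $B$ and $\lambda$.

**Lemma A.2 (Direction).** $\big\|(\hat A-\alpha e)\mathbf 1\{\hat G\succeq\lambda I\}\big\|_q\le C/\sqrt t$.

*Proof.* **Step 1: condition on the labels.** The pair $(x_s,y_s)$ is independent of $U$ and of all other samples. Given $\mathcal G_{s-1}$, the law of $x_s$ is therefore $w(x,y_s)\,dP(x)$, where

$$w(x,y)=\varphi(y-\langle\theta,x\rangle)/f(y).$$

The sign $z_s$ is $\mathcal G_{s-1}$-measurable. This is the only property of the attack used in this lemma.

**Step 2: approximate $w$ by a polynomial.** Put $u=y-\tau$ and $a=\langle\theta,x-o\rangle$, so that $|a|\le a_0:=Rr$ on $B$. Then

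$$w(x,y)=\frac{\varphi(u)}{f(y)}\exp\Big(\frac{ua}{\sigma^2}-\frac{a^2}{2\sigma^2}\Big).$$

For complex $a$ with $|a|\le4a_0$, the modulus of this expression is at most

$$M(y)=\frac{\varphi(u)E(u)}{f(y)},\qquad E(u)=\exp\Big(\frac{4a_0|u|+8a_0^2}{\sigma^2}\Big).$$

Applying $G\succeq\lambda I$ to the constant polynomial gives $P(B)\ge\lambda$. Hence $f(y)\ge\lambda\varphi(u)/E(u)$, and so $M\le E^2/\lambda$. For every $q\ge1$ it follows that

$$\mathbb E\,M(y_s)^q\le\lambda^{1-q}\int\varphi(u)E(u)^{2q-1}du\le C.\tag{4}$$

Let $p_y(x)$ be the Taylor polynomial of $w(x,y)$ of degree $D$ in $a$, about $a=0$. Cauchy's estimates give, for $x\in B$,

$$|w(x,y)-p_y(x)|\le M(y)\sum_{n>D}4^{-n}\le M(y)/t,\qquad |p_y(x)|\le2M(y).\tag{5}$$

Write $p_y\mathbf 1_B=L^\top\beta(y)$. By orthonormality, $|\beta(y)|\le2M(y)$.

**Step 3: expand $\hat A$.** Define

$$\bar\beta=\frac1t\sum_sz_s\beta(y_s),\qquad\xi=\frac1t\sum_sz_s\big(L(x_s)-\mathbb E[L(x_s)\mid\mathcal G_{s-1}]\big).$$

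By Step 1 and (5), $h=G\bar\beta+\xi+\zeta$ with $|\zeta|\le\Lambda t^{-2}\sum_sM(y_s)$. By (1) and (4),

$$\|\bar\beta\|_q\le C,\qquad\|\xi\|_q\le C\Lambda/\sqrt t,\qquad\|\zeta\|_q\le C\Lambda/t.\tag{6}$$

On the event $\hat G\succeq\lambda I$, we have $\hat G^{-1}h=\bar\beta+\hat G^{-1}(\xi-\Delta\bar\beta+\zeta)$ and $\hat G^{-1}=G^{-1}-G^{-1}\Delta\hat G^{-1}$. Therefore

$$\hat A=H^\top\bar\beta+H^\top G^{-1}\xi-H^\top G^{-1}\Delta\bar\beta+\Big[H^\top\hat G^{-1}\zeta-H^\top G^{-1}\Delta\hat G^{-1}(\xi-\Delta\bar\beta)\Big].$$

Bessel's inequality gives $|H|\le r$. By (3), (6) and Hölder's inequality, the bracket, restricted to this event, has $L^q$ norm at most $C\Lambda^4/t\le C/\sqrt t$.

**Step 4: bound the three main terms.** By Lemma A.1 and (5), $H^\top\beta(y)=\int(x-o)p_y\,d\mu$ is within $rM(y)/t$ of $\ell(y)e$. Hence

$$\|H^\top\bar\beta-\alpha e\|_q\le C/t.$$

For the other two terms, let $g(x)=H^\top G^{-1}L(x)$. This function vanishes outside $B$ and satisfies

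$$\sup|g|\le r\Lambda/\lambda,\qquad\int|g|^2dP=\operatorname{tr}(H^\top G^{-1}H)\le r^2/\lambda.$$

The second bound does not depend on $D$, which is why no logarithmic factor appears in the result.

The term $H^\top G^{-1}\xi$ is the average of the martingale differences $z_s(g(x_s)-\mathbb E[g(x_s)\mid\mathcal G_{s-1}])$. They are bounded by $C\Lambda$, and their conditional second moments are at most $M(y_s)r^2/\lambda$. By (1) and (4),

$$\|H^\top G^{-1}\xi\|_q\le C(\sqrt t+\Lambda)/t\le C/\sqrt t.$$

In the remaining term, the attack may correlate $\bar\beta$ with $\Delta$. We remove the attack by using $|z_s|=1$:

$$|H^\top G^{-1}\Delta\bar\beta|\le\frac1t\sum_s|V(y_s)|,\qquad V(y)=\frac1t\sum_{n\le t}\Big(g(x_n)p_y(x_n)-\int gp_y\,dP\Big).$$

Fix $s$ and condition on $y_s$ alone. The summands with $n\ne s$ are then independent and centered, with second moments at most $CM(y_s)^2$. All summands, including the one with $n=s$, are bounded by $C\Lambda M(y_s)$. By (1) and (4), $\|V(y_s)\|_q\le C(\sqrt t+\Lambda)/t\le C/\sqrt t$. Minkowski's inequality completes the proof. ∎

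**Lemma A.3 (Scale).** *There is a random $c\in[-1,1]$ with $\|\alpha e-\Psi(c\theta)\|_q\le C/\sqrt t$. One can take $c=1$ for a benign client, and $c\ge0$ under an order-preserving attack.*

*Proof.* Let $\psi_*=\psi(|\theta|)$. By Lemma A.1, $|\ell|\le rM$ and $\mathbb E|\ell(y_s)|=\psi_*$. Whatever the attack, $|\alpha|\le t^{-1}\sum_s|\ell(y_s)|$, and the right side is an i.i.d. average. So (1) and (4) give

$$\|(|\alpha|-\psi_*)_+\|_q\le C/\sqrt t.$$

Project $\alpha$ onto $[-\psi_*,\psi_*]$. The projection equals $\psi(c|\theta|)$ for some $c\in[-1,1]$, and $\psi(c|\theta|)e=\Psi(c\theta)$. This proves the general claim.

In the two special cases, $z_s=\chi_s(y_s)$ for a nondecreasing function $\chi_s$ determined by $\mathcal F_{s-1}$. Since $y_s$ is independent of $\mathcal F_{s-1}$,

$$\alpha_s:=\mathbb E[z_s\ell(y_s)\mid\mathcal F_{s-1}]=\int_0^\infty\big(\chi_s(\tau+u)-\chi_s(\tau-u)\big)\rho(\tau+u)\,du\ge0.$$

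By (1) and (4), $\|\alpha-t^{-1}\sum_s\alpha_s\|_q\le C/\sqrt t$. We may therefore project onto $[0,\psi_*]$ instead, which gives $c\ge0$.

For a benign client, $\chi_s(y)=\operatorname{sgn}(y-\tau_s)$. Hence

$$|\alpha_s-\psi_*|=2\Big|\int_\tau^{\tau_s}\rho\Big|\le C\min(1,|\tau_s-\tau|).$$

It remains to bound the error of the affine fit. Write $x'=(1,x)$. Since $P$ is not supported on an affine hyperplane, $\mathbb E[x'x'^\top\mathbf 1\{|x|\le r_0\}]$ is positive definite for some $r_0$. Hoeffding's inequality, applied to its entries, gives

$$\sum_{u<s}x'_ux_u'^\top\succeq c_0sI$$

outside an event of probability at most $Ce^{-c_1s}$, for some $c_0,c_1>0$. Given features for which this holds, the coefficient error is centered Gaussian with covariance at most $\sigma^2I/(c_0s)$.

Thus $\|\alpha_s-\psi_*\|_q\le C/\sqrt s$. Averaging over $s\le t$ gives $\|\alpha-\psi_*\|_q\le C/\sqrt t$. ∎

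**Choice of the ball.** Every rational ball occurs infinitely often in the list. By Assumption 5.1, there is therefore an index $n_0$ such that $P$ dominates $2/n_0$ times the uniform measure on $B_{n_0}$. For this ball, $G\succeq(2/n_0)I$ for every $D$. Since $|v_t|\le t$, we may assume that $t\ge\max(n_0,R+1)$.

Let $\lambda=1/(2n_0)$, and let $\Omega$ be the event that $|\Delta|\le\lambda$ for each of $B_1,\dots,B_{n_0}$. By (3) and Markov's inequality, $\mathbb P(\Omega^c)=O(t^{-p})$ for every $p$. On $\Omega$, the algorithm selects an index $n\le n_0$. The selected ball satisfies $\hat G\succeq2\lambda I$, and hence $G\succeq\lambda I$.

Apply Lemmas A.2 and A.3 to each of the first $n_0$ balls that satisfies $G\succeq\lambda I$, and add the bounds. On $\Omega$, let $c_t$ be the scalar given by Lemma A.3 for the selected ball. Off $\Omega$, let $c_t=1$. Then

$$\delta:=|\hat A-\Psi(c_t\theta)|\,\mathbf 1_\Omega\quad\text{satisfies}\quad\|\delta\|_q\le C/\sqrt t\quad\text{for every }q.$$

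**Inversion.** Let $\delta_0>0$ be the minimum of $\psi(R+1)-\psi(R)$ over the first $n_0$ balls. On $\Omega\cap\{\delta\le\delta_0\}$ we have $|\hat A|\le\psi(R+1)\le\psi(t)$, so Lemma A.1 gives $|v_t-c_t\theta|\le C\delta$. The complementary event has probability $O(t^{-p})$ for every $p$, and on it the error is at most $t+R$. This proves Theorem 5.2. ∎

*The variant in Remark 5.8.* Report the slope of the affine fit, replaced by $0$ if its norm exceeds $t$. When the design has full rank, a constant bias changes only the intercept. The Gaussian bound in Lemma A.3 used only the hyperplane condition. It therefore gives the bound of Theorem 5.2 with $c^j_t=1$ for all clients, and the next proof applies unchanged.

### A.2 Proof of Theorem 5.6

Reports have norm at most $t$, so we may assume that $t\ge t_0$. Then $J$ contains all benign clients. Let $c_j$ be the scalar of Theorem 5.2 for the report used from client $j$, and put

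$$\varepsilon=\max_{j\in J}\max_{k\in\mathcal K^j}|v^j_k-c_j\theta^*_k|.$$

The stamps are deterministic and at least $t/2$, so $\|\varepsilon\|_q\le C/\sqrt t$. The rest of the argument is deterministic.

**Part (a).** Every $|c_j|$ is at most $1$, and every $k\in S$ has an observer with $c_j=1$. Hence

$$\big|m_k-|\theta^*_k|\big|\le\varepsilon.\tag{7}$$

This also holds for $k\notin S$, because every report of such a coordinate is at most $\varepsilon$ in absolute value. This proves (a).

For $k\in S$, let $\underline c_k$ be the smallest $c_j$ among the observers of $k$ in $J$. The largest is $1$, so

$$\big|\bar v_k-\tfrac12(1+\underline c_k)\theta^*_k\big|\le\varepsilon.\tag{8}$$

For $k\notin S$ we have $|\bar v_k|\le\varepsilon$. Call an edge of the sign graph *heavy* if its weight exceeds $\varepsilon$.

**Lemma A.4.** *If a path of heavy edges joins $k$ to $0$, then $|(\bar\theta^i_t)_k-\theta^*_k|\le\varepsilon$.*

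*Proof.* Set $\theta^*_0=1$. We claim that every heavy edge $\{k,l\}$ has $\theta^*_k\theta^*_l\neq0$ and carries the sign of $\theta^*_k\theta^*_l$. For own edges this follows from $c_i=1$. For midrange edges it follows from (8) and $1+\underline c_k\ge0$. For a pair edge, $v^j_k$ and $v^j_l$ have the signs of the nonzero numbers $c_j\theta^*_k$ and $c_j\theta^*_l$, and the sign of $c_j$ cancels in the product.

The tree path from $0$ to $k$ consists of heavy edges. Otherwise, delete a non-heavy edge of that path. Some edge of the given heavy path reconnects the two parts and increases the total weight, which is impossible.

The signs along the tree path therefore multiply to $\operatorname{sgn}\theta^*_k$. The lemma now follows from (7). ∎

**Part (b).** If $\varepsilon\ge\theta_{\min}/6$, then by (7) each coordinate has error at most $2R+\varepsilon\le(1+12R/\theta_{\min})\varepsilon$.

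Suppose now that $\varepsilon<\theta_{\min}/6$. Let $F$ be the set of $k\in S$ that are not joined to $0$ by a heavy path. We show that $F$ is a mirror set.

- The own edge of each $k\in S^i$ is heavy, so $F\cap\mathcal K^i=\emptyset$.
- If $|c_j|\ge1/3$, then each pair edge of $j$ inside $S^j$ has weight at least $\theta_{\min}/3-\varepsilon>\varepsilon$. So $S^j$ is contained in $F$ or disjoint from it. Applied to the benign clients, this gives (M1).
- If $k\in F$, its midrange edge is not heavy. By (8), $\tfrac12(1+\underline c_k)\theta_{\min}\le2\varepsilon<\theta_{\min}/3$. So some observer $j$ of $k$ has $c_j<-1/3$. This client is compromised, and $S^j\subseteq F$ by the previous point. This gives (M2).

Hence $F\subseteq F^i$. By Lemma A.4 and (7), every coordinate outside $F^i$ has error at most $\varepsilon$. In both cases the error is at most $(1+12R/\theta_{\min})\varepsilon$, and (b) follows.

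**Part (c).** Here $\underline c_k\ge0$. If $|\theta^*_k|>4\varepsilon$, the midrange edge of $k$ is heavy by (8), and the error is at most $\varepsilon$. Otherwise, (7) bounds the error by $2|\theta^*_k|+\varepsilon\le9\varepsilon$. ∎

### A.3 Proof of Theorem 5.7

Let $F=F^i$, and let $\theta'$ be $\theta^*$ negated on $F$. Among the clients with $\emptyset\ne S^j\subseteq F$, let $\mathcal A$ be the benign ones and $\mathcal A'$ the compromised ones.

- In the first instance, the parameter is $\theta^*$. The labels of $\mathcal A'$ are negated, and all other compromised labels are set to $0$.
- In the second instance, the parameter is $\theta'$ and the compromised set is $(\mathcal N^c\setminus\mathcal A')\cup\mathcal A$. The labels of $\mathcal A$ are negated, and all other compromised labels are set to $0$.

Client $i$ is benign in both, because $F\cap\mathcal K^i=\emptyset$. The second instance satisfies Assumption 5.3. Indeed, $\mathcal A'$ covers $F$ by (M2), and no benign observer of a coordinate in $S\setminus F$ belongs to $\mathcal A$.

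For $j\in\mathcal A\cup\mathcal A'$, the restrictions of $\theta^*$ and $\theta'$ to $\mathcal K^j$ are opposite. The labels of $j$ are negated in exactly one instance, and the noise is symmetric, so its data have the same law in both. For the other benign clients, the two restrictions agree by (M1). The remaining clients see zero labels in both instances. By independence, the joint laws coincide.

Any estimator $Z$ of a coordinate $k\in F$ therefore has the same law in both instances. The claim follows from $(Z-\theta^*_k)^2+(Z+\theta^*_k)^2\ge2(\theta^*_k)^2$. ∎

### A.4 Proof of Theorem 5.9

The first claim follows from $|\check\theta^i_t-\bar\theta^i_t|\le\kappa/\sqrt t$. For the second, let $Z_t=\sqrt t\,|\bar\theta^i_t-\theta^*|$. Section A.2 shows that $\|Z_t\|_4$ is bounded, uniformly in $t$ and in the attack.

**Step 1: the accepted clients.** Call $j$ *clean* if $(x^j,\tilde y^j)$ has the same law as $(x^j,y^j)$. Every benign client is clean. Define $T^j_\infty$ by replacing the sample average in $T^j_s(\theta^j)$ with its expectation. The summands are bounded and i.i.d., so

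$$\mathbb E|T^j_s(\theta^j)-T^j_\infty|\le2/\sqrt s.$$

By continuity and uniqueness of characteristic functions, $T^j_\infty=0$ exactly when $\tilde y^j-\langle\theta^j,x^j\rangle$ is $N(0,\sigma_j^2)$ and independent of $x^j$. That is, $T^j_\infty=0$ exactly when $j$ is clean. Moreover,

$$|T^j_s(v)-T^j_s(\theta^j)|\le|v-\theta^j|\cdot\frac1s\sum_{u\le s}|x^j_u|.\tag{9}$$

If $j\in J$ is clean, its data stream has the benign law. Theorem 5.2 then gives $v^j-\theta^j=O_P(t^{-1/2})$. By (9), its acceptance statistic is $O_P(t^{-1/2})$, so it is accepted with probability tending to one.

If $j$ is not clean, then acceptance and (9) would imply

$$T^j_s(\theta^j)\le t^{-1/4}+\big(t^{-1/4}+Z_t/\sqrt t\big)\frac1s\sum_{u\le s}|x^j_u|.$$

The right side tends to $0$ in probability, while the left side tends to $T^j_\infty>0$. Hence, with probability tending to one, the accepted clients are exactly the clean members of $J$.

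**Step 2: the pooled estimate.** Let $\Gamma$ and $\theta^\circ$ be the matrix sum and the pooled estimate formed from the clean members of $J$. This is a deterministic set of clients with independent clean data. The matrix $\mathcal I$ is positive definite, by Assumption 5.1 and the coverage of $\mathcal K$.

Fix $\delta\in(0,1/2)$, and let $\mathcal E_t$ be the event $\Gamma\succeq(1-\delta)t\mathcal I$. The benign stamps are $t-o(t)$, so $\mathbb P(\mathcal E_t)\to1$ by the law of large numbers. Given the features, on $\mathcal E_t$ we have $\theta^\circ\sim N(\theta^*,\Gamma^{-1})$. Thus

$$t\,\mathbb E\big[|\theta^\circ-\theta^*|^2\mathbf 1_{\mathcal E_t}\big]\le\frac{\operatorname{tr}\mathcal I^{-1}}{1-\delta}.$$

By Chebyshev's inequality, the event $\mathcal D_t=\mathcal E_t\cap\{|\theta^\circ-\bar\theta^i_t|>\kappa/\sqrt t\}$ has probability $O(\kappa^{-2})$, uniformly in $t$, $\delta$ and the attack.

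**Step 3: combine the cases.** Let $\mathcal H_t$ be the event that $\mathcal E_t$ fails or that the accepted set differs from the set of clean members of $J$. Then $\mathbb P(\mathcal H_t)\to0$, and

$$t|\check\theta^i_t-\theta^*|^2\le t|\theta^\circ-\theta^*|^2\mathbf 1_{\mathcal E_t}+Z_t^2\mathbf 1_{\mathcal D_t}+(\kappa+Z_t)^2\mathbf 1_{\mathcal H_t}.$$

By the Cauchy–Schwarz inequality, the second term has expectation at most $C'/\kappa$, and the expectation of the third tends to zero. Letting $t\to\infty$ and then $\delta\to0$ completes the proof. ∎
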